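\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sO}{\mathcal{O}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sQ}{\mathcal{Q}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\bsV}{\bm{\mathcal{V}}}
\newcommand{\tR}{\tilde{\mathcal{R}}}
\newcommand{\tH}{\tilde{\mathcal{H}}}
\newcommand{\w}{\mathbf{w}}
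\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\ub}[1]{\underline{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Tri}{\operatorname{Tri}}

\title{Exact Robustness Certificates\\ for Clustered Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustered $\alpha$-smoothing, introduced by Figueiredo et al., makes a stochastic predictor robust without averaging its modes together. Its certificate bounds from below the probability that the smoothed output stays in a union of boxes under an input perturbation. However, the bound treats the boxes separately, and we show that at any fixed positive radius it tends to zero as the number of equally likely modes grows, even if the boxes contain every prediction. We replace it by the exact worst-case probability, for the same smoother and under the same hypotheses. The new certificate is attained for every sample size, trimming level, radius and Voronoi partition. It implies that the output leaves the boxes with probability at most $\Phi(\Phi^{-1}(b)+r/\sigma)/\alpha$, whatever the number of modes, where $b$ is the unperturbed mass outside the boxes, $r$ the radius and $\sigma$ the noise level. Although the exact certificate is a non-convex program, we give a polynomial-time approximation scheme for it. Finally, we remove the requirement of a fixed partition and prove a sharp certificate for smoothers that cluster their samples anew at the perturbed input, including with DBSCAN.
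\end{abstract}

\section{Introduction}
A predictor used in driving or flight often has to represent several distinct outcomes at once, and it should keep doing so when its input is perturbed. \emph{Randomized smoothing} \cite{lecuyer,cohen} provides robustness guarantees from black-box evaluations alone, by aggregating predictions at noisy copies of the input. It has been carried from classification to continuous outputs using medians \cite{chiang}, centers of enclosing balls \cite{center}, trimmed means \cite{rekavandi} and higher-order information about the mean \cite{zhang}. Each of these methods reduces all noisy outputs to one value, which may lie far from every mode.

Figueiredo et al.\ \cite{crs} avoid this with \emph{clustered $\alpha$-smoothing}. They split the output space into cells, take a trimmed mean in each cell, and return one of these means at random. Their main result \cite[Theorem 3.1]{crs} bounds the probability that the output lies in a union of boxes, one per cell. To our knowledge it is the best certificate available for this smoother. It moves each box probability to its own worst case, which loses in two ways. First, a box may lose mass while its cell gains mass, even if the predictor almost never lands in the rest of the cell. Second, all boxes may lose mass together, although most of the mass leaving one box may have to enter another. The authors of \cite{crs} note that the bound deteriorates as clusters are added, and they leave both tighter bounds and input-dependent partitions as open directions. The second question matters in deployment: their partition is built at the clean input, which a defender under attack does not know.

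We address both questions. The starting point is a description of all the ways in which one perturbation can redistribute mass among the boxes and the remainders of their cells. These redistributions form an explicit polytope, and each of its points is produced by some base predictor.

Our contributions are the following: (i) we determine the best possible certificate under the hypotheses of \cite{crs} (Theorem~\ref{thm:main}); (ii) we derive a closed form that does not depend on the number of modes, and show that the gap to the earlier bound can be arbitrarily close to one (Corollary~\ref{cor:closed} and Proposition~\ref{prop:gap}); (iii) we certify clusterings that depend on the input and on the samples (Theorem~\ref{thm:adaptive}); and (iv) we compute the exact certificate to any fixed accuracy in time polynomial in the numbers of modes and samples (Theorem~\ref{thm:ptas}).

\section{Preliminaries on randomized smoothing}
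\paragraph*{Notation.}
We write $[M]=\{1,\dots,M\}$ and $t_+=\max\{t,0\}$. Distances are Euclidean, and a \emph{box} is a nonempty compact axis-aligned hyperrectangle. For a vector $\nu$ indexed by a finite set, $\nu(S)=\sum_{e\in S}\nu(e)$. Total variation distance is $\TV$. Let $f_{n,k}(p)=\binom nk p^k(1-p)^{n-k}$. We write $(A,B)\sim\Tri(N;a,b)$ when $A$ and $B$ count, in $N$ independent trials, two disjoint events of probabilities $a$ and $b$.

Throughout, $\eps\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$, the radius is $r\ge0$, and $\rho=r/\sigma$. With $\Phi$ the standard normal distribution function, put
\[
\psi(t)=\Phi\big(\Phi^{-1}(t)+\rho\big),\qquad\text{so that}\qquad \psi^{-1}(t)=\Phi\big(\Phi^{-1}(t)-\rho\big)=1-\psi(1-t).
\]
The map $\psi$ is an increasing bijection of $[0,1]$. It is concave, since $\psi'(t)=\exp(-\rho\Phi^{-1}(t)-\rho^2/2)$. We set $\psi(t)=1$ for $t>1$. The trimming level is $\alpha\in[0,\frac12)$, and $\kappa=(1-\alpha)/\alpha$ when $\alpha>0$.

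\paragraph*{Randomized smoothing.}
A \emph{stochastic predictor} is a measurable map $(w,x)\mapsto h_w(x)\in\sY\subseteq\R^q$, with $x\in\R^d$, together with a random parameter $\w$ whose law does not depend on $x$. The \emph{samples at $x'$} are $Y_i=h_{\w_i}(x'+\eps_i)$, $i\in[N]$, where the $\w_i$ and $\eps_i$ are independent copies of $\w$ and $\eps$. The \emph{trimmed mean} of $s\ge1$ vectors is formed coordinate by coordinate: delete the $\lfloor\alpha s\rfloor$ smallest and the $\lfloor\alpha s\rfloor$ largest values and average the rest.

\begin{definition}[Clustered $\alpha$-smoothing \cite{crs}]\label{def:smoother}
Let $\bsV=\{\sV_1,\dots,\sV_M\}$ be a measurable partition of $\sY$. Group the samples at $x'$ by the cell that contains them, and select a group $C$ with probability $|C|/N$. The output $\tH_{N,\alpha,\bsV}(x')$ is the trimmed mean of the selected group.
\end{definition}

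We use the Gaussian Neyman--Pearson lemma in the following standard form.

\begin{lemma}[{\cite[Appendix A]{cohen}}]\label{lem:np}
Let $g$ be a measurable function on $\R^d$, possibly randomized independently of $\eps$. Let $U$ be a measurable set of outputs and $p=\Prob(g(x+\eps)\in U)$. If $\|\delta\|_2\le r$, then $\psi^{-1}(p)\le\Prob(g(x+\delta+\eps)\in U)\le\psi(p)$.
\end{lemma}

Fix $x$, a set $\sL\subseteq[M]$ and boxes $\sR_l\subseteq\sV_l$ for $l\in\sL$, and let $\tR=\bigcup_{l\in\sL}\sR_l$. The information available to the certifier in \cite{crs} is the following.

\begin{assumption}\label{ass}
For all $m\in[M]$ and $l\in\sL$,
\[
\check p_{\sV_m}\le\Prob(h_\w(x+\eps)\in\sV_m)\le\hat p_{\sV_m},\qquad \Prob(h_\w(x+\eps)\in\sR_l)\ge\check p_{\sR_l}.
\]
\end{assumption}
We always take these numbers to be consistent: they lie in $[0,1]$, $\check p_{\sV_m}\le\hat p_{\sV_m}$, $\check p_{\sR_l}\le\check p_{\sV_l}$ and $\sum_m\check p_{\sV_m}\le1\le\sum_m\hat p_{\sV_m}$. This loses nothing, as $\check p_{\sV_l}$ can be raised to $\check p_{\sR_l}$. For $(A,B)\sim\Tri(N;a,b)$, define
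\begin{equation}\label{eq:G}
G(a,b)=\E\Big[\frac{A+B}{N}\,\mathbf 1_{B\le\alpha(A+B)}\Big]
=\sum_{s=1}^N\frac sN f_{N,s}(a+b)\sum_{j=s-\lfloor\alpha s\rfloor}^s f_{s,j}\Big(\frac a{a+b}\Big),
\end{equation}
with $G(0,0)=0$. Let $\ub p_{\sR_l}=\psi^{-1}(\check p_{\sR_l})$. Theorem 3.1 of \cite{crs} states that, under Assumption~\ref{ass} and for $\|\delta\|_2\le r$, the probability of $\tH_{N,\alpha,\bsV}(x+\delta)\in\tR$ is at least
\begin{equation}\label{eq:old}
\Gamma_0=\inf\Big\{\sum_{l\in\sL}G\big(\ub p_{\sR_l},\,v_l-\ub p_{\sR_l}\big)\;:\;\psi^{-1}(\check p_{\sV_m})\le v_m\le\psi(\hat p_{\sV_m}),\ \sum_{m=1}^Mv_m=1\Big\}.
\end{equation}

\section{\texorpdfstring{Exact Certification of Clustered $\alpha$-Smoothing}{Exact Certification of Clustered alpha-Smoothing}}
We proceed in three steps: (i) split each certified cell into its box and its outliers, (ii) find the largest unperturbed mass that Assumption~\ref{ass} allows for each union of these pieces, and (iii) apply Lemma~\ref{lem:np} to all unions at once.

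\begin{definition}[Attainable polytope]\label{def:Q}
Let $\sO_l=\sV_l\setminus\sR_l$. The set $E$ of \emph{atoms} consists of $\sR_l$ and $\sO_l$ for $l\in\sL$, and of $\sV_m$ for $m\notin\sL$, regarded as $M+|\sL|$ distinct labels. For $S\subseteq E$, let $T(S)\subseteq[M]$ index the cells that have an atom in $S$, and put
\begin{equation}\label{eq:u}
u(S)=\min\Big\{\sum_{m\in T(S)}\hat p_{\sV_m},\ 1-\sum_{m\notin T(S)}\check p_{\sV_m}\Big\}-\sum_{l\in T(S)\cap\sL:\ \sR_l\notin S}\check p_{\sR_l}.
\end{equation}
The attainable polytope $\sQ$ is the set of probability vectors $\nu$ on $E$ such that $\nu(S)\le\psi(u(S))$ for all $S\subseteq E$.
\end{definition}

We call the cells and boxes \emph{regular} if all cells are nonempty and each $\sO_l$ contains a point $z_l$ with $\dist(z_l,\sR_l)=\dist(z_l,\tR)$. Algorithm 1 of \cite{crs} builds the generalized Voronoi partition of disjoint boxes. Every such partition of $\R^q$ is regular, since any point outside $\sR_l$ and close enough to it can serve as $z_l$.

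\medskip
\noindent\textbf{Robustness Guarantees.}
Our main result identifies the worst case over all base predictors and perturbations.

\begin{theorem}[Exact certificate for clustered $\alpha$-smoothing]\label{thm:main}
Let $N\ge1$, $\alpha\in[0,\frac12)$ and $r\ge0$, and define
\begin{equation}\label{eq:new}
\Gamma=\min_{\nu\in\sQ}\Psi(\nu),\qquad \Psi(\nu)=\sum_{l\in\sL}G\big(\nu(\sR_l),\nu(\sO_l)\big).
\end{equation}
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, every $\delta$ with $\|\delta\|_2\le r$ satisfies
\[
\Prob\big(\tH_{N,\alpha,\bsV}(x+\delta)\in\tR\big)\ \ge\ \Gamma\ \ge\ \Gamma_0 .
\]
\item[(b)] If the cells and boxes are regular, then for every $\delta$ with $\|\delta\|_2=r$ there is a stochastic predictor that satisfies Assumption~\ref{ass} and for which this probability equals $\Gamma$.
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app}. Part (b) holds for the given boxes, the given partition and the given finite $N$. Hence no larger bound follows from Assumption~\ref{ass}, even by using the shapes of the cells.

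\begin{remark}[Relation with earlier certificates]
Lemma~\ref{lem:np} was applied to unions of labels by Jia et al.\ \cite{jia}. Predictors that are constant on parallel slabs are the worst cases of Kumar et al.\ \cite{confidence}. There the objective is linear, so one ordering of the slabs suffices. Here it is nonlinear, and we use mixtures of orderings. When the unperturbed masses are known exactly, the description of $\sQ$ is an instance of Blackwell's comparison of binary experiments \cite{blackwell}. Our treatment of interval bounds uses the greedy construction familiar from polymatroids \cite{edmonds} and capacities \cite{huber}. For filtered classifiers, Khilji et al.\ \cite{khilji} control a ratio through the masses of disjoint events, as we do within a cell. The per-cell function $G$ comes from \cite{crs}, which builds on \cite{rekavandi}.
\end{remark}

\paragraph{Closed forms.}
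Several consequences of \eqref{eq:new} need no optimization over $\sQ$. Let $\bar p_{\sO_l}=\psi(u(\{\sO_l\}))$.

\begin{corollary}\label{cor:closed}
The certificate $\Gamma$ has the following properties.
\begin{enumerate}
\item[(a)] \emph{(No loss in the number of modes.)} If $\alpha>0$, then for all $N$ and $M$,
\[
\Gamma\ge\psi^{-1}\Big(\sum_{l\in\sL}\check p_{\sR_l}\Big)-\kappa\,\psi\big(u(\{\sO_l:l\in\sL\})\big).
\]
In particular, for $\sL=[M]$ and $b=1-\sum_l\check p_{\sR_l}$,
\begin{equation}\label{eq:free}
\Gamma\ge1-\frac1\alpha\,\Phi\Big(\Phi^{-1}(b)+\frac r\sigma\Big).
\end{equation}
\item[(b)] \emph{(One mode.)} If $\sL=\{l\}$ and $\ub v=1-\psi(u(E\setminus\{\sR_l,\sO_l\}))$, then
\[
\Gamma=\min\big\{G(\ub p_{\sR_l},b):\ \ub v-\ub p_{\sR_l}\le b\le\bar p_{\sO_l}\big\}.
\]
\item[(c)] \emph{(Critical radius.)} Let $\sL=[M]$ and $\Delta=\min_l\big(\alpha\,\ub p_{\sR_l}-(1-\alpha)\bar p_{\sO_l}\big)$. If $\Delta>0$, then $\Gamma\ge1-Me^{-2N\Delta^2}$. If $\Delta<0$, then $\limsup_{N\to\infty}\Gamma<1$.
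\end{enumerate}
\end{corollary}

For $M=1$, part (b) gives $\Gamma=\Gamma_0$, so the earlier analysis is exact for a single cell. With several cells it behaves very differently from \eqref{eq:free}.

\begin{proposition}[Decay of the earlier bound]\label{prop:gap}
Let $0<\theta\le\frac12$, suppose that $\check p_{\sR_l}\le\theta$ for all $l\in\sL$, and put $\lambda_\theta=\psi^{-1}(\theta)/\theta$. Then, for every $N$,
\[
\Gamma_0\le\frac{\lambda_\theta}{1-\alpha}\le2\exp\big(\rho\,\Phi^{-1}(\theta)-\rho^2/2\big).
\]
If $\lambda_\theta<1-\alpha$, then $\Gamma_0\to0$ as $N\to\infty$.
\end{proposition}

For $M$ equally likely modes we may take $\theta=1/M$, and $\Phi^{-1}(1/M)\sim-\sqrt{2\ln M}$. So $\Gamma_0$ certifies a fixed probability $p\in(0,1)$ only up to a radius $O(\sigma/\sqrt{\ln M})$, however well the boxes cover the modes. For $b<\alpha(1-p)$, the bound \eqref{eq:free} certifies it up to the radius $\sigma\big(\Phi^{-1}(\alpha(1-p))-\Phi^{-1}(b)\big)$. This does not depend on $M$ and tends to infinity as $b\to0$.

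\paragraph{Input-dependent clustering.}
A \emph{clustering rule} $\mathsf C$ is any measurable procedure that partitions the $N$ samples, given the query point, the samples and possibly extra randomness. Using its clusters as the groups in Definition~\ref{def:smoother} gives a smoother $\tH_{N,\alpha,\mathsf C}$. This smoother needs no knowledge of the clean input or of the boxes. Given pairwise disjoint boxes $\sR_1,\dots,\sR_M$, a \emph{merge} is the event that some cluster contains samples from two different boxes. Merges must be accounted for, since the rule that returns one cluster averages the modes together. Nothing else about the rule is needed.

\begin{theorem}[Certification under re-clustering]\label{thm:adaptive}
Let $\alpha>0$, let $\sR_1,\dots,\sR_M$ be pairwise disjoint boxes, and let $\tR=\bigcup_{l\in\sL}\sR_l$ with $\sL\ne\emptyset$. Suppose that
\[
\Prob\big(h_\w(x+\eps)\in\tR\big)\ge\check a,\qquad \Prob\Big(h_\w(x+\eps)\notin\bigcup_{m=1}^M\sR_m\Big)\le\hat b,
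\]
where $\check a,\hat b\ge0$ and $\check a+\hat b\le1$. Put $\ub a=\psi^{-1}(\check a)$ and $\bar b=\psi(\hat b)$, let $(A,B)\sim\Tri(N;\ub a,\bar b)$, and let $c(B)=(\lceil\kappa B\rceil-1)_+$.
\begin{enumerate}
\item[(a)] For every rule $\mathsf C$ and every $\|\delta\|_2\le r$, with $p_{\rm merge}$ the probability of a merge at $x+\delta$,
\[
\Prob\big(\tH_{N,\alpha,\mathsf C}(x+\delta)\in\tR\big)\ \ge\ \frac1N\E\big(A-c(B)\big)_+-p_{\rm merge}\ \ge\ \ub a-\kappa\bar b-p_{\rm merge}.
\]
If $\sL=[M]$ and all clusters have at least $k$ samples, the probability is also at least $\Prob(B\le\alpha k)-p_{\rm merge}$.
\item[(b)] Let $\sY=\R^q$, and if $\sL=[M]$ let $\check a+\hat b=1$. For every $\delta$ with $\|\delta\|_2=r$, the first inequality in (a) is an equality for some predictor satisfying the hypotheses and some rule that never merges.
\item[(c)] Let $D$ be the least distance between two boxes. If all clusters have diameter less than $D$, then $p_{\rm merge}=0$. Alternatively, let $\mathsf C$ be DBSCAN \cite{dbscan} with radius $\varepsilon_{\rm db}$ and core threshold $k$, with noise points kept as singletons. Suppose that $d_0\ge0$ satisfies $3\varepsilon_{\rm db}+2d_0<D$, and that $h_\w(x+\eps)$ is farther than $d_0$ from all boxes with probability at most $\hat b_0$. Then $p_{\rm merge}\le\Prob\big(\Bin(N,\psi(\hat b_0))\ge k\big)$ for all $\|\delta\|_2\le r$.
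\end{enumerate}
\end{theorem}

For $\sL=[M]$ and $\check a=1-\hat b$, the quantity $\ub a-\kappa\bar b$ is the right-hand side of \eqref{eq:free} with $b=\hat b$. That guarantee therefore survives re-clustering by, for example, complete linkage cut at a height below $D$. The probabilities in the hypotheses all refer to the clean input, where the certifier can estimate them.

\section{Algorithm}
Assumption~\ref{ass} can be established with high confidence from Clopper--Pearson intervals \cite[Proposition 4.1]{crs}, so $\Gamma$ needs no additional evaluations of the predictor. It remains to solve \eqref{eq:new}, which has a non-convex objective and exponentially many constraints. A grid search would take time exponential in $M$.

We keep only a few constraints. Along with the perturbed masses $\nu$, we track the unperturbed masses $\mu$. We sort the atoms by how much they gain under the perturbation, cut the list into blocks, and impose the Neyman--Pearson inequality only at the cuts. For $\alpha>0$ and an accuracy $\eta\in(0,1)$, set
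\begin{equation}\label{eq:params}
\gamma=\frac{\alpha\eta}{12},\qquad K=\min\Big\{2M,\Big\lceil\frac4\gamma\Big\rceil+1\Big\},\qquad n=\Big\lceil\frac{200MN^2\exp(\rho^2)}{\eta^2}\Big\rceil,\qquad \tau=\frac{2M}n,
\end{equation}
and let $\psi_\tau(t)=\psi(t+\tau)+\tau$. The \emph{weight} of an atom is $\omega(e)=\mu(e)+\nu(e)$. Its \emph{score} is $\vartheta(e)=\nu(e)/\omega(e)$, with $0/0=0$. We write $\mu(\sV_m)$ for the total mass of the atoms of cell $m$.

\begin{definition}[Configuration]\label{def:config}
A configuration consists of probability vectors $\mu,\nu$ on $E$ with entries in $\frac1n\mathbb Z$, and a partition of $E$ into possibly empty blocks $E_1,\dots,E_K$, such that:
\begin{enumerate}
\item[(C1)] $\check p_{\sV_m}-\frac2n\le\mu(\sV_m)\le\hat p_{\sV_m}+\frac2n$ for $m\in[M]$, and $\mu(\sR_l)\ge\check p_{\sR_l}-\frac1n$ for $l\in\sL$;
\item[(C2)] $\vartheta(e)\ge\vartheta(e')$ whenever $e$ is in an earlier block than $e'$;
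\item[(C3)] every block with two or more atoms has total weight at most $\gamma$;
\item[(C4)] $\nu(E_{\le j})\le\psi_\tau(\mu(E_{\le j}))$ for $0\le j\le K$, where $E_{\le j}=E_1\cup\dots\cup E_j$.
\end{enumerate}
\end{definition}

Algorithm~\ref{alg} minimizes $\Psi(\nu)$ over configurations by dynamic programming. A \emph{state} records, for each block, its $\mu$-mass, its $\nu$-mass, and whether it holds zero, one or several atoms.

\begin{algorithm}[ht]
\caption{Approximation of the exact certificate $\Gamma$ from below.}\label{alg}
\begin{algorithmic}[1]
\Require The bounds of Assumption~\ref{ass}, and $N$, $\alpha>0$, $\rho$, $\eta$.
\State Set $\gamma,K,n,\tau$ by \eqref{eq:params}, and $\Lambda\gets\infty$
\For{each sequence of possible scores $1=t_0\ge t_1\ge\dots\ge t_K=0$}
  \State Start from the empty state, at cost $0$
  \For{$m\gets1,\dots,M$}
    \State Extend each state by all grid masses for the atoms of cell $m$ that obey (C1),
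    \Statex \hspace{4.5em} and all placements of these atoms $e$ in blocks $j$ with $t_j\le\vartheta(e)\le t_{j-1}$
    \State If $m\in\sL$, add $G(\nu(\sR_m),\nu(\sO_m))$ to the cost
    \State Drop states with total $\mu$- or $\nu$-mass above $1$; keep the least cost for each other state
  \EndFor
  \State Update $\Lambda$ with the least cost of a state with $\mu(E)=\nu(E)=1$, (C3) and (C4), if smaller
\EndFor
\State \Return $\hat\Gamma=\Lambda-N\tau$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Approximation scheme]\label{thm:ptas}
Algorithm~\ref{alg} returns $\hat\Gamma$ with $\Gamma-\eta\le\hat\Gamma\le\Gamma$. It uses $n^{O(K)}$ arithmetic operations, comparisons and evaluations of $\psi$, where $K=O(\min\{M,1/(\alpha\eta)\})$.
\end{theorem}

Thus $\hat\Gamma$ is itself a valid certificate. For fixed $\alpha$, $\rho$ and $\eta$, the cost is polynomial in $M$ and $N$. The main step of the proof shows that all omitted constraints can be restored by changing only atoms of total weight $4\gamma$, at a price that does not grow with $N$. Sacrificing the extreme groups of a sorted list in this way resembles linear grouping in bin packing \cite{binpacking}.

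\section{Numerical Examples}
The following values are evaluations of the formulas above, with the unperturbed probabilities known exactly and $\sL=[M]$.

\medskip
\noindent\textbf{Two modes.}
Take $\alpha=0.2$ and boxes that cover $90\%$ of each cell, as in the quadrotor study of \cite{crs}, and suppose there are two equally likely modes. The vector $(\psi(\frac12),\psi^{-1}(\frac12))$ is feasible in \eqref{eq:old}. So $\Gamma_0$ can tend to one as $N\to\infty$ only if $\psi^{-1}(0.45)\ge0.8\,\psi(0.5)$, that is, up to $r\approx0.07\sigma$. By Corollary~\ref{cor:closed}(c), $\Gamma$ tends to one whenever $0.2\,\psi^{-1}(0.45)>0.8\,\psi(0.05)$, that is, up to $r\approx0.28\sigma$. The radius is about four times larger and cannot be increased.

\medskip
\noindent\textbf{Many modes.}
Table~\ref{tab} compares the two certificates at $r=\sigma$, using Proposition~\ref{prop:gap} with $\theta=1/M$ and the bound \eqref{eq:free}.

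\begin{table}[ht]
\centering
\caption{Certified probability for $M$ equally likely modes, $99.9\%$ coverage, $\alpha=0.4$ and $r=\sigma$.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & $M=2$ & $M=10$ & $M=100$\\\midrule
$\Gamma_0$ \cite{crs}, every $N$ & $\le0.53$ & $\le0.19$ & $\le0.08$\\
$\Gamma_0$ \cite{crs}, $N\to\infty$ & $0$ & $0$ & $0$\\
$\Gamma$, every $N$ & $\ge0.95$ & $\ge0.95$ & $\ge0.95$\\\bottomrule
\end{tabular}
\end{table}

\section{Limitations}
First, $\Gamma$ is optimal relative to Assumption~\ref{ass}. Further information, such as the faces through which outliers leave a box, could give more. Second, the exponent in Theorem~\ref{thm:ptas} is large. The theorem establishes polynomial-time approximability, but Corollary~\ref{cor:closed} is the practical tool when there are many modes. Third, \eqref{eq:free} does not improve with $N$; the gain from more samples appears in Corollary~\ref{cor:closed}(c) and in $\Gamma$ itself. Fourth, our bounds on $p_{\rm merge}$ require a gap between the boxes at the scale of the clustering rule. We report no experiments on trained models.

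\section{Conclusion}
We determined the exact robustness certificate of clustered $\alpha$-smoothing, showed that it admits a lower bound free of the number of modes, and gave a polynomial-time approximation scheme for it. The same lower bound holds when the clusters are recomputed at the perturbed input, provided that modes are not merged. It remains open whether $\Gamma$ can be approximated in time polynomial in $M$, $N$ and $1/\eta$ jointly. Another question is whether these results extend to input-dependent noise levels \cite{sukenik}.

\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}
We need four lemmas. The first two concern the trimmed mean and the objective, and the other two describe $\sQ$. Part (i) of the first lemma is the observation used in \cite{rekavandi,crs}.

\begin{lemma}\label{lem:trim}
Consider $s\ge1$ vectors in $\R^q$.
\begin{enumerate}
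\item[(i)] If at most $\alpha s$ of them lie outside a box, their trimmed mean lies in that box.
\item[(ii)] Let $z\notin\tR$, and let $y$ be a point of $\tR$ nearest to $z$. If $B>\alpha s$ of the vectors equal $z$ and the others equal $y$, their trimmed mean is not in $\tR$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t=\lfloor\alpha s\rfloor$. For (i), in each coordinate at most $t$ values lie above the interval of the box and at most $t$ lie below it. All of them are deleted.

For (ii), in each coordinate where $y$ and $z$ differ, the copies of $z$ fill one end of the sorted list. So $\min\{B-t,s-2t\}\ge1$ of them are retained, and this number is the same in all such coordinates. The trimmed mean is therefore $y+\lambda(z-y)$ for some $\lambda\in(0,1]$. Its distance to $z$ is less than $\|z-y\|_2=\dist(z,\tR)$, so it is not in $\tR$.
\end{proof}

Draw $N$ independent atoms from a probability vector $\nu$ on $E$, and let $A_l$ and $B_l$ count the draws of $\sR_l$ and $\sO_l$. By \eqref{eq:G},
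\begin{equation}\label{eq:W}
\Psi(\nu)=\E W,\qquad W=\frac1N\sum_{l\in\sL}(A_l+B_l)\mathbf 1_{B_l\le\alpha(A_l+B_l)}\in[0,1].
\end{equation}

\begin{lemma}\label{lem:G}
The following hold.
\begin{enumerate}
\item[(i)] $G(a,b)$ is nondecreasing in $a$, both when $b$ is fixed and when $a+b$ is fixed.
\item[(ii)] $0\le G(a,b)\le\min\{a+b,\ a/(1-\alpha)\}$. If $\alpha>0$, then $G(a,b)\ge a-\kappa b$.
\item[(iii)] $|\Psi(\nu)-\Psi(\nu')|\le N\,\TV(\nu,\nu')$ for probability vectors $\nu,\nu'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g(A,B)=(A+B)\mathbf 1_{B\le\alpha(A+B)}$. We have $g(A+1,B)\ge g(A,B)$ and, for $B\ge1$, $g(A+1,B-1)\ge g(A,B)$. Coupling the trials gives (i).

If $B\le\alpha(A+B)$, then $A\le g(A,B)=A+B\le A/(1-\alpha)$. Otherwise $g(A,B)=0$, and $A<\kappa B$ when $\alpha>0$. Taking expectations gives (ii).

For (iii), couple each of the $N$ draws optimally. The two sequences differ with probability at most $N\,\TV(\nu,\nu')$, and $W\in[0,1]$.
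\end{proof}

Let $\sP$ be the convex set of probability vectors $\mu$ on $E$ with $\check p_{\sV_m}\le\mu(\sV_m)\le\hat p_{\sV_m}$ and $\mu(\sR_l)\ge\check p_{\sR_l}$ for all $m$ and $l$. Assumption~\ref{ass} says exactly that the unperturbed atom masses lie in $\sP$.

\begin{lemma}\label{lem:chain}
Every $\mu\in\sP$ satisfies $\mu(S)\le u(S)$ for all $S\subseteq E$. For every ordering $\pi$ of $E$, there is $\mu^\pi\in\sP$ with $\mu^\pi(S)=u(S)$ for all initial segments $S$ of $\pi$.
\end{lemma}
\begin{proof}
For any probability vector $\mu$ and $T=T(S)$,
\begin{equation}\label{eq:muS}
\mu(S)\le\sum_{m\in T}\mu(\sV_m)-\sum_{l\in T\cap\sL:\ \sR_l\notin S}\mu(\sR_l),\qquad \sum_{m\in T}\mu(\sV_m)=1-\sum_{m\notin T}\mu(\sV_m).
\end{equation}
This gives the first claim.

For the second, order the cells by the first appearance of one of their atoms in $\pi$. Start from $v_m=\check p_{\sV_m}$. Hand out the remaining mass $1-\sum_m\check p_{\sV_m}$ to the cells in this order, filling each up to $\hat p_{\sV_m}$ before moving on. By consistency, all of it is used. For an initial segment $T$ of cells, either all cells of $T$ are full or no cell outside $T$ has received anything. Hence $\sum_{m\in T}v_m$ equals the minimum in \eqref{eq:u}.

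For $m\notin\sL$, give the atom $\sV_m$ the mass $v_m$. For $l\in\sL$, give $\sR_l$ the mass $\check p_{\sR_l}$, and add $v_l-\check p_{\sR_l}\ge0$ to whichever of $\sR_l,\sO_l$ comes first in $\pi$. This defines $\mu^\pi\in\sP$. If $S$ is an initial segment of $\pi$, then $T(S)$ is an initial segment of cells. A cell $m\in T(S)$ contributes $v_m-\check p_{\sR_m}$ to $\mu^\pi(S)$ if $m\in\sL$ and $\sR_m\notin S$, and it contributes $v_m$ otherwise. So $\mu^\pi(S)=u(S)$.
\end{proof}

By Lemma~\ref{lem:chain}, $u$ is nondecreasing from $0$ to $1$ along the initial segments of any $\pi$. We can therefore define a probability vector $\nu^\pi$ by requiring $\nu^\pi(S)=\psi(u(S))$ on these segments.

\begin{lemma}\label{lem:Q}
The polytope $\sQ$ is the convex hull of the vectors $\nu^\pi$. Moreover:
\begin{enumerate}
\item[(i)] If $\zeta\ge0$ and a probability vector $\nu$ satisfies $\nu(S)\le\psi(u(S))+\zeta$ for all $S$, then $\TV(\nu,\nu')\le\zeta$ for some $\nu'\in\sQ$.
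\item[(ii)] For each $\nu\in\sQ$ and each $\delta$ with $\|\delta\|_2=r$, there are $\mu\in\sP$ and a random function $g_\w:\R^d\to E$ such that $g_\w(x+\eps)$ has law $\mu$ and $g_\w(x+\delta+\eps)$ has law $\nu$. In particular, $\nu(S)\le\psi(\mu(S))$ for all $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\delta=r\mathbf v$ for a unit vector $\mathbf v$, and set $\xi(x')=\Phi(-\langle x'-x,\mathbf v\rangle/\sigma)$. For $t\in[0,1]$,
\begin{equation}\label{eq:xi}
\Prob(\xi(x+\eps)\le t)=t,\qquad \Prob(\xi(x+\delta+\eps)\le t)=\psi(t).
\end{equation}
Let $S_j$ be the initial segment of $\pi$ of length $j$. Define $g_\pi(x')$ to be the $j$-th atom of $\pi$ when $u(S_{j-1})<\xi(x')\le u(S_j)$. By \eqref{eq:xi}, $g_\pi(x+\eps)$ has law $\mu^\pi$ and $g_\pi(x+\delta+\eps)$ has law $\nu^\pi$. Lemmas~\ref{lem:np} and~\ref{lem:chain} give $\nu^\pi(S)\le\psi(\mu^\pi(S))\le\psi(u(S))$ for every $S$. So the convex hull $\sQ_0$ of the $\nu^\pi$ is contained in $\sQ$.

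Let $\nu$ be as in (i), let $\varphi\in[0,1]^E$, and let $\pi$ list the atoms by decreasing $\varphi$. Each set $\{\varphi>t\}$ is an initial segment of $\pi$, so
\[
\langle\varphi,\nu-\nu^\pi\rangle=\int_0^1\Big(\nu(\{\varphi>t\})-\psi\big(u(\{\varphi>t\})\big)\Big)\,dt\le\zeta .
\]
The minimax theorem for bilinear functions on polytopes now yields
\[
\min_{\nu'\in\sQ_0}\TV(\nu,\nu')=\min_{\nu'\in\sQ_0}\max_{\varphi\in[0,1]^E}\langle\varphi,\nu-\nu'\rangle=\max_{\varphi\in[0,1]^E}\min_{\nu'\in\sQ_0}\langle\varphi,\nu-\nu'\rangle\le\zeta .
\]
This proves (i), and the case $\zeta=0$ gives $\sQ=\sQ_0$.

For (ii), write $\nu=\E\,\nu^\w$ for a random ordering $\w$. Then $g_\w$ has the required laws, with $\mu=\E\,\mu^\w\in\sP$. The last claim is Lemma~\ref{lem:np}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The minimum in \eqref{eq:new} exists because $\sQ$ is a nonempty polytope and $\Psi$ is continuous.

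(a) Let $\nu$ be the vector of atom masses of $h_\w(x+\delta+\eps)$. By Lemmas~\ref{lem:np} and~\ref{lem:chain}, $\nu\in\sQ$. Given the samples, Lemma~\ref{lem:trim}(i) shows that the output lies in $\tR$ with probability at least $W$. By \eqref{eq:W}, the unconditional probability is at least $\Psi(\nu)\ge\Gamma$.

To compare with $\Gamma_0$, take any $\nu\in\sQ$ and put $v_m=\nu(\sV_m)$. By Lemma~\ref{lem:Q}(ii) and Lemma~\ref{lem:np}, the vector $v$ is feasible in \eqref{eq:old} and $\nu(\sR_l)\ge\ub p_{\sR_l}$. Lemma~\ref{lem:G}(i) gives $G(\nu(\sR_l),\nu(\sO_l))\ge G(\ub p_{\sR_l},v_l-\ub p_{\sR_l})$. Summing over $l$ gives $\Psi(\nu)\ge\Gamma_0$.

(b) Choose a representative point for each atom. For $\sO_l$, take the point $z_l$ given by regularity. For $\sR_l$, take its point $y_l$ nearest to $z_l$, which is also a point of $\tR$ nearest to $z_l$. For $\sV_m$ with $m\notin\sL$, take any of its points; it lies outside $\tR$.

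Apply Lemma~\ref{lem:Q}(ii) to a minimizer $\nu$ of \eqref{eq:new}, and let $h_\w(x')$ be the representative of $g_\w(x')$. This predictor satisfies Assumption~\ref{ass}. By Lemma~\ref{lem:trim}, a nonempty group with index $l\in\sL$ has its trimmed mean in $\tR$ if and only if $B_l\le\alpha(A_l+B_l)$. The other groups consist of copies of one point outside $\tR$. So, given the samples at $x+\delta$, the output lies in $\tR$ with probability exactly $W$, and $\E W=\Gamma$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:closed}}
\begin{proof}
For $\sL'\subseteq\sL$, formula \eqref{eq:u} gives $u(E\setminus\{\sR_l:l\in\sL'\})=1-\sum_{l\in\sL'}\check p_{\sR_l}$. Hence
\begin{equation}\label{eq:lower}
\sum_{l\in\sL'}\nu(\sR_l)\ge\psi^{-1}\Big(\sum_{l\in\sL'}\check p_{\sR_l}\Big)\qquad\text{for all }\nu\in\sQ .
\end{equation}
Also, $\nu^\pi(\sR_l)=\ub p_{\sR_l}$ if $\pi$ ends with $\sR_l$, and $\nu^\pi(\sO_l)=\bar p_{\sO_l}$ if $\pi$ starts with $\sO_l$.

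(a) By Lemma~\ref{lem:G}(ii), $\Psi(\nu)\ge\sum_l\nu(\sR_l)-\kappa\sum_l\nu(\sO_l)$. Apply \eqref{eq:lower} and the constraint of $\sQ$ for $S=\{\sO_l:l\in\sL\}$. When $\sL=[M]$ we have $u(S)=b$, and $\psi^{-1}(1-b)-\kappa\psi(b)=1-\psi(b)/\alpha$.

(b) Write $\ub a=\ub p_{\sR_l}$. For $\nu\in\sQ$, the pair $(a,b)=(\nu(\sR_l),\nu(\sO_l))$ satisfies $a\ge\ub a$, $b\le\bar p_{\sO_l}$ and $a+b\ge\ub v$. If $b\ge\ub v-\ub a$, Lemma~\ref{lem:G}(i) gives $G(a,b)\ge G(\ub a,b)$. Otherwise it gives $G(a,b)\ge G(\ub v-b,b)\ge G(\ub a,\ub v-\ub a)$. So $\Gamma$ is at least the stated minimum.

Conversely, take two orderings that end with $\sR_l$, one with $\sO_l$ first and one with $\sO_l$ second to last. They give the pairs $(\ub a,\bar p_{\sO_l})$ and $(\ub a,\ub v-\ub a)$. Since $\sQ$ is convex, all pairs between these are attained.

(c) Let $\Delta>0$ and $\nu\in\sQ$. The quantity $(1-\alpha)B_l-\alpha A_l$ is a sum of $N$ independent variables in $[-\alpha,1-\alpha]$, each with mean at most $-\Delta$. By Hoeffding's inequality it is positive with probability at most $e^{-2N\Delta^2}$. If it is nonpositive for all $l$, then $W=1$. A union bound gives the first claim.

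Let $\Delta<0$, with the minimum attained at $l$; then $\bar p_{\sO_l}>0$. Take $\pi$ with $\sO_l$ first and $\sR_l$ last. Under $\nu^\pi$ the summands have positive mean, so the $l$-th term of $\Psi(\nu^\pi)$ tends to $0$ by the law of large numbers. By Lemma~\ref{lem:G}(ii), the other terms add up to at most $1-\bar p_{\sO_l}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}
\begin{proof}
The function $\psi^{-1}$ is convex and vanishes at $0$. Hence $\ub p_{\sR_l}\le\lambda_\theta\check p_{\sR_l}$ and
\[
\lambda_\theta\le(\psi^{-1})'(\theta)=\exp\big(\rho\Phi^{-1}(\theta)-\rho^2/2\big).
\]
Take $\mu\in\sP$ and $v_m=\mu(\sV_m)$, which is feasible in \eqref{eq:old}. By Lemma~\ref{lem:G}(ii), its value is at most $\sum_l\ub p_{\sR_l}/(1-\alpha)\le\lambda_\theta/(1-\alpha)$. If $\lambda_\theta<1-\alpha$, each $l\in\sL$ has either $v_l=0$ or $\ub p_{\sR_l}<(1-\alpha)v_l$. In the first case its term is $0$. In the second it tends to $0$ by the law of large numbers.
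\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}
\begin{proof}
The law of $(A,B)$ is well defined, since $\bar b\le\psi(1-\check a)=1-\ub a$. Call a sample an \emph{outlier} if it lies in no box.

(a) Among the samples at $x+\delta$, let $A'$ count those in $\tR$ and $B'$ the outliers. Suppose there is no merge. A cluster $C$ that meets $\tR$ then consists of $A_C$ samples from one box of $\tR$ and $B_C$ outliers. Call it \emph{good} if $B_C\le\alpha|C|$, and \emph{bad} otherwise. A good cluster has its trimmed mean in $\tR$ by Lemma~\ref{lem:trim}(i). A bad cluster has $A_C<\kappa B_C$. The sum of $A_C$ over bad clusters is thus zero or an integer less than $\kappa B'$, so it is at most $c(B')$. The good clusters therefore hold at least $(A'-c(B'))_+$ samples. As this number is at most $N$,
\[
\Prob\big(\tH_{N,\alpha,\mathsf C}(x+\delta)\in\tR\big)\ge\frac1N\E\big(A'-c(B')\big)_+-p_{\rm merge}.
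\]
By Lemma~\ref{lem:np}, $(A',B')\sim\Tri(N;a',b')$ with $a'\ge\ub a$ and $b'\le\bar b$. To compare the two laws, take $N$ independent uniform variables on $[0,1]$. Let $A',A$ count those below $a',\ub a$, and let $B',B$ count those above $1-b',1-\bar b$. Then $A'\ge A$ and $B'\le B$. Since $c$ is nondecreasing, the first inequality follows. The second follows from $c(B)\le\kappa B$.

Finally, let $\sL=[M]$ and let all clusters have at least $k$ samples. If $B'\le\alpha k$ and there is no merge, every cluster meets $\tR$ and is good. Also $\Prob(B'\le\alpha k)\ge\Prob(B\le\alpha k)$.

(b) Fix $l\in\sL$ and a point $z$ outside all boxes whose nearest box is $\sR_l$. Let $y\in\sR_l$ be nearest to $z$. With $\xi$ as in \eqref{eq:xi}, let the predictor return $z$ when $\xi\le\hat b$ and $y$ when $\xi>1-\check a$. Otherwise it returns a fixed point of a box whose index is not in $\sL$; this case does not arise when $\sL=[M]$. The hypotheses hold, and at $x+\delta$ the numbers $(A,B)$ of copies of $y$ and $z$ have law $\Tri(N;\ub a,\bar b)$.

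Let the rule put all copies of $z$ and $\min\{A,c(B)\}$ copies of $y$ in one cluster, and leave all other samples as singletons. It never merges. If $B\ge1$, then $c(B)<\kappa B$, so the copies of $z$ make up more than a fraction $\alpha$ of their cluster. By Lemma~\ref{lem:trim}(ii), its trimmed mean is outside $\tR$. So the output lies in $\tR$ exactly when one of the remaining $(A-c(B))_+$ copies of $y$ is selected.

(c) The claim about diameters is immediate. In DBSCAN, a \emph{core point} is a sample with at least $k$ samples within distance $\varepsilon_{\rm db}$. The core points of a cluster are connected by steps of length at most $\varepsilon_{\rm db}$ between core points, and each other member is within $\varepsilon_{\rm db}$ of one of them.

Suppose that fewer than $k$ samples are farther than $d_0$ from all boxes. Then every core point is within $\varepsilon_{\rm db}+d_0$ of some box. For two core points one step apart, these boxes are within $3\varepsilon_{\rm db}+2d_0<D$ of each other, so they coincide. All members of a cluster with core points are therefore within $2\varepsilon_{\rm db}+d_0<D$ of one box, and none lies in another box. Singletons cannot merge. So a merge requires at least $k$ far samples. By Lemma~\ref{lem:np}, each sample is far with probability at most $\psi(\hat b_0)$, and the samples are independent.
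\end{proof}

\subsection{Proof of Theorem~\ref{thm:ptas}}
We first show how to restore the constraints that a configuration omits.

\begin{lemma}[Repair]\label{lem:repair}
For every configuration there is a probability vector $\nu'$ such that $\Psi(\nu')\le\Psi(\nu)+6\gamma/\alpha$ and $\nu'(S)\le\psi_\tau(\mu(S))$ for all $S\subseteq E$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $J$ be the union of the blocks with two or more atoms, listed by decreasing score. Let $F^+$ be the shortest initial segment of $J$ with weight at least $\gamma$, and $F^-$ the shortest final segment with weight at least $\gamma$. If $\omega(J)<\gamma$, take $F^+=F^-=J$. By (C3), each atom of $J$ has weight at most $\gamma$. So $F=F^+\cup F^-$ satisfies $\nu(F)\le\omega(F)\le4\gamma$. Put $\nu'=\nu$ outside $F$, and $\nu'(e)=\mu(e)\nu(F)/\mu(F)$ for $e\in F$. If $\mu(F)=0$, put $\nu'=\nu$ everywhere. In both cases $\nu'(F)=\nu(F)$.

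\emph{Cost.} We use Lemma~\ref{lem:G}(ii). If $\sR_l\in F$, the $l$-th term of $\Psi$ increases by at most $\nu'(\sR_l)/(1-\alpha)\le2\nu'(\sR_l)$. If $\sR_l\notin F$ and $\sO_l\in F$, it increases by at most
\[
\big(\nu(\sR_l)+\nu'(\sO_l)\big)-\big(\nu(\sR_l)-\kappa\nu(\sO_l)\big)=\nu'(\sO_l)+\kappa\nu(\sO_l).
\]
The other terms do not change. The total increase is at most $(2+\kappa)\nu(F)\le4\gamma(1+\alpha)/\alpha\le6\gamma/\alpha$.

\emph{Feasibility.} Fix $S$. The function $\psi_\tau$ is concave and nondecreasing on $[-\tau,\infty)$. So there are $\lambda\ge0$ and $H$ with $\psi_\tau(t)\le\lambda t+H$ for all $t\ge0$, with equality at $t=\mu(S)$. We must show that $\nu'(S)-\lambda\mu(S)\le H$. Define
\[
\chi(e)=\nu(e)-\lambda\mu(e)=(1+\lambda)\,\omega(e)\Big(\vartheta(e)-\frac\lambda{1+\lambda}\Big),\qquad \chi_\pm(U)=\sum_{e\in U}(\pm\chi(e))_+ .
\]
By (C4), $\chi(E_{\le j})\le H$ for $0\le j\le K$. In particular $H\ge0$. On $F$, the entries of $\nu'-\lambda\mu$ are all nonnegative or all nonpositive, and they add up to $\chi(F)$. Therefore
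\begin{equation}\label{eq:rep1}
\nu'(S)-\lambda\mu(S)\le\chi_+(E\setminus F)+(\chi(F))_+=\chi_+(E)-\min\{\chi_+(F),\chi_-(F)\}.
\end{equation}
If $\chi_+(E)=0$ we are done. Otherwise, let $E_j$ be the last block that has an atom with $\chi>0$. By (C2), $\chi\ge0$ on all earlier blocks. Hence $\chi(E_{\le j-1})=\chi_+(E)-\chi_+(E_j)$ and $\chi(E_{\le j})=\chi_+(E)-\chi_-(E_j)$, which gives
\begin{equation}\label{eq:rep2}
\chi_+(E)-\min\{\chi_+(E_j),\chi_-(E_j)\}\le H .
\end{equation}
It remains to check that the minimum in \eqref{eq:rep1} is at least the minimum in \eqref{eq:rep2}. If $E_j$ is a singleton, the latter is $0$. Otherwise $E_j\subseteq J$ and $\omega(E_j)\le\min\{\gamma,\omega(J)\}\le\omega(F^+)$. So $F^+\setminus E_j$ weighs at least as much as $E_j\setminus F^+$, and every score in the first set is at least every score in the second. Since $(\chi(e))_+$ is $\omega(e)$ times a nonnegative nondecreasing function of the score, $\chi_+(F)\ge\chi_+(F^+)\ge\chi_+(E_j)$. The same argument with $F^-$ and the order reversed gives $\chi_-(F)\ge\chi_-(E_j)$.
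\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
\emph{The dynamic program.} There are at most $(n+1)^2$ possible scores, and they include $0$ and $1$. Condition (C2) holds if and only if some sequence of possible scores $1=t_0\ge\dots\ge t_K=0$ has $t_j\le\vartheta(e)\le t_{j-1}$ for all $j$ and all $e\in E_j$. Indeed, given (C2), for $j<K$ take $t_j$ to be the least score in $E_{\le j}$, or $1$ if that set is empty. Once the sequence is fixed, (C1) and the score conditions concern one cell at a time, and $\Psi$ is a sum over cells. All remaining conditions depend only on the final state. So $\Lambda$ is the minimum of $\Psi(\nu)$ over configurations.

There are at most $(n+1)^{2K}$ sequences and $(3(n+1)^2)^K$ states, and each state has at most $K^2(n+1)^4$ extensions per cell. Evaluating $G$ takes a number of operations polynomial in $N$. As $M,N,K\le n$, the total is $n^{O(K)}$.

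\emph{Proof that $\hat\Gamma\le\Gamma$.} Let $\nu^*$ minimize \eqref{eq:new}. By Lemma~\ref{lem:Q}(ii), some $\mu^*\in\sP$ has $\nu^*(S)\le\psi(\mu^*(S))$ for all $S$. Round $\mu^*,\nu^*$ to probability vectors $\mu,\nu$ on the grid, changing each entry by at most $1/n$; rounding the partial sums down does this. Then (C1) holds. Since $|E|\le2M$, the mass of any set changes by at most $\tau$. Hence $\nu(S)\le\psi_\tau(\mu(S))$ for all $S$, and (C4) holds for any choice of blocks.

List the atoms by decreasing score. Scan the list, and start a new block whenever adding the next atom to the current nonempty block would raise its weight above $\gamma$. This gives (C2) and (C3). Any two consecutive blocks together weigh more than $\gamma$, and $\omega(E)=2$. So there are at most $\min\{2M,4/\gamma+1\}\le K$ blocks. We have built a configuration, and Lemma~\ref{lem:G}(iii) gives $\Lambda\le\Psi(\nu)\le\Gamma+N\tau$.

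\emph{Proof that $\hat\Gamma\ge\Gamma-\eta$.} Take a configuration of cost $\Lambda$ and the vector $\nu'$ from Lemma~\ref{lem:repair}. By (C1) and \eqref{eq:muS}, $\mu(S)\le u(S)+3M/n\le u(S)+2\tau$. The function $\psi$ is concave on $[0,\infty)$ with $\psi(0)=0$, so it is subadditive. Also $\tau\le\psi(\tau)$. Therefore
\[
\nu'(S)\le\psi(u(S)+3\tau)+\tau\le\psi(u(S))+4\psi(\tau)\qquad\text{for all }S .
\]
By Lemma~\ref{lem:Q}(i) and Lemma~\ref{lem:G}(iii), $\Gamma\le\Psi(\nu')+4N\psi(\tau)$. Hence
\[
\Gamma-\hat\Gamma\le\frac{6\gamma}\alpha+4N\psi(\tau)+N\tau\le\frac\eta2+5N\psi(\tau).
\]
Finally, $\int_0^1\psi'(t)^2\,dt=\E\exp(-2\rho Z-\rho^2)=\exp(\rho^2)$ for a standard normal $Z$. By the Cauchy--Schwarz inequality and \eqref{eq:params}, $\psi(\tau)\le\sqrt{\tau\exp(\rho^2)}\le\eta/(10N)$. So $\Gamma-\hat\Gamma\le\eta$.
\end{proof}

\end{document}
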